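# Limit Laws and Worst-case Error of Adaptive MCMC Driven by Running Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive MCMC algorithms whose kernel is an arbitrary measurable function of time and of $D$ running averages. We assume that all kernels contract centred $L^2$ functions by a common factor $\rho<1$, that the averaged statistics have all moments and satisfy Cramér's condition, and that the initial state and sums have a joint density. No continuity, convergence or slowing down of the adaptation is required.

We determine all subsequential limits of the rescaled error, in the sense of finite dimensional distributions. They are exactly the divergence-form diffusions whose coefficient matrices have Cayley transform of norm at most $\rho$. With $\tau=(1+\rho)/(1-\rho)$, the worst asymptotic error of a single standardized average is of order $\sqrt{\tau D\log\tau/n}$ when $D\ge2$ and $\tau$ is large, compared with $\sqrt{\tau/n}$ without adaptation.

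We then treat Bai's adaptive directional Metropolis-within-Gibbs algorithm, with bounded proposal variances, a random initial history and no acceptance-rate tuning. For its random-scan version on certain spherical targets in $\mathbb R^d$, batch means underestimate the variance by a factor arbitrarily close to $(d+2)/2$.

## 1 Introduction

Since Haario et al. (2001), many MCMC algorithms have tuned themselves from averages of their own output, such as the empirical mean and covariance. Roberts and Rosenthal (2007) gave general conditions for the ergodicity of adaptive algorithms. To report an estimate, however, one also needs the size and the law of its error.

Central limit theorems were proved by Andrieu and Moulines (2006), Atchadé and Fort (2012) and Fort et al. (2014), and variance estimators were justified by Atchadé (2011); see Laitinen and Vihola (2024) for a recent account. These results require the accumulated changes of the kernel to be negligible on the scale $\sqrt n$. This is usually obtained from regularity in the parameter, or by adapting increasingly rarely (Chimisov et al., 2018). The error is then that of the limiting kernel. Atchadé (2010) found inflated variances for interacting samplers, whose kernels do not individually preserve the target.

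The adaptive directional Metropolis-within-Gibbs (ADMG) algorithm of Bai (2009) lies outside this theory. It moves along the eigenvectors of the empirical covariance matrix. Eigenvectors are discontinuous at matrices with a repeated eigenvalue, and Bai's ten dimensional Gaussian needle has an eigenvalue of multiplicity nine. This leads to the question of the paper: what can the Monte Carlo error be when nothing is assumed about the way the kernel depends on the running averages?

In Section 2 we fix notation and recall facts on parabolic equations. Section 3 describes a Gaussian toy example, which turns out to produce every possible limit.

In Section 4 we answer the question under a uniform $L^2$ contraction, moment and Cramér conditions, and an absolutely continuous start. Theorem 1 classifies the limit processes. Theorem 2 gives an asymptotic error bar valid for every adaptation rule, and shows that its order cannot be improved when $D\ge2$ and $\tau$ is large.

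In Section 5 we return to ADMG, in a version specified there. When the target has a rotation invariant eigenspace, we find the exact limit law of the random-scan errors for traceless quadratic forms on that space. Batch means estimate a different variance, and this already happens on Bai's needle. The proofs are in Sections A, B and C.

The analytic tools have a long history. We use the inequality of Nash (1958), the exponential weights of Davies (1987), and the compactness argument behind the H-convergence of Murat and Tartar (1997). The closest limit theorems that we know concern kinetic equations (Goudon and Poupaud, 2001; Goudon and Mellet, 2003) and symmetric lattice walks (Stroock and Zheng, 1997). The logarithm in our lower bound is akin to the one found by Barlow and Perkins (1989) for walks on subgraphs of $\mathbb Z^d$.

## 2 Background

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$, and let $L^2_0(\pi)$ be the space of centred square integrable functions. The algorithm monitors a statistic $\varphi:\mathcal X\to\mathbb R^D$ with nonsingular covariance. After an affine change of coordinates, $\pi(\varphi)=0$ and $\pi(\varphi\varphi^\top)=I$.

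An *adaptation rule* is a family of Markov kernels $P_{n,s}(x,\cdot)$, $s\in\mathbb R^d$ with $d=D$ here, jointly measurable in $(s,x)$. Starting from $(S_{n_0},X_{n_0})$ with $n_0\ge1$, the algorithm is

$$X_{n+1}\sim P_{n,S_n}(X_n,\cdot),\qquad S_{n+1}=S_n+\varphi(X_{n+1}).\tag{2.1}$$

Thus $S_n/n$ is the error of the running averages. The *error process* is $Z^N_t:=S_{\lfloor Nt\rfloor}/\sqrt N$, $t>0$. We write $\Rightarrow$ for convergence of finite dimensional distributions.

For a $\pi$-invariant kernel $P$ of norm less than one on $L_0^2(\pi)$, put

$$\mathsf A(P)_{il}:=\tfrac12\pi(\varphi_i\varphi_l)+\sum_{k\ge1}\pi(\varphi_l\,P^k\varphi_i).\tag{2.2}$$

Then $2\,\xi\cdot\mathsf A(P)\xi$ is the asymptotic variance of $\xi\cdot\varphi$ under $P$.

Let $A(t,z)$ be a bounded measurable field of $D\times D$ matrices, not necessarily symmetric, with $\xi\cdot A\xi\ge c|\xi|^2$ for some $c>0$. Consider the equation

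$$\partial_tp=\operatorname{div}(A\nabla p).\tag{2.3}$$

An *energy solution* is a weak solution that belongs to $C_tL^2_z\cap L^2_tH^1_z$ locally in time. We use two classical facts (Nash, 1958; Aronson, 1968).

**F1:** For $q\in L^2$ there is a unique energy solution with value $q$ at time $s$. It equals $U_{s,t}q=\int\Gamma(s,y;t,\cdot)q(y)\,dy$, where $\Gamma$ is a Markov transition density, continuous on $\{0\le s<t\}$, and

$$\Gamma(s,y;t,z)\le C(t-s)^{-D/2}e^{-|z-y|^2/(C(t-s))}.$$

The operators $U_{s,t}$ contract $L^1$ and $L^2$.

**F2:** For bounded $q$, the same integral gives the unique bounded weak solution.

Let $Z^A$ be the Markov process with transition density $\Gamma$ and $Z^A_0=0$. The continuity and boundedness of $\Gamma$ give one more fact.

**F3:** If probability densities $p_t$ satisfy $p_t=U_{s,t}p_s$ for $0<s<t$, and $p_s\to\delta_0$ weakly as $s\to0$, then $p_t=\Gamma(0,0;t,\cdot)$.

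We also use the standard chain rule for weak solutions. If $p\in L^2_tH^1_z$ and $\partial_tp+\operatorname{div}J=0$ with $J\in L^2$, then $p\in C_tL^2_z$, and the equation may be tested against $\eta p$ for bounded Lipschitz $\eta$.

## 3 A Toy Example

Take $\pi=N(0,I_D)$ and $\varphi(x)=x$. For a matrix $R$ with operator norm $\|R\|\le\rho<1$, let

$$P_R(x,\cdot):=N(Rx,\,I-RR^\top).\tag{3.4}$$

This kernel preserves $\pi$, and it is reversible when $R$ is symmetric. It acts on the Hermite polynomials of degree $k$ through the $k$th tensor power of $R$, so its norm on $L^2_0(\pi)$ is $\|R\|$. Since $P_R^k\varphi=R^k\varphi$, we have $\mathsf A(P_R)=\frac12(I+R)(I-R)^{-1}$. Define

$$\mathcal A_\rho:=\{\tfrac12(I+R)(I-R)^{-1}:\|R\|\le\rho\},\qquad \tau:=\frac{1+\rho}{1-\rho}.$$

Equivalently, the Cayley transform $(2A-I)(2A+I)^{-1}$ of $A\in\mathcal A_\rho$ has norm at most $\rho$. A symmetric matrix lies in $\mathcal A_\rho$ exactly when its spectrum lies in $[1/(2\tau),\tau/2]$.

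For any $A\in\mathcal A_\rho$, write $\xi=(I-R)a$. Then $2A\xi=(I+R)a$ and $2\,\xi\cdot A\xi=|a|^2-|Ra|^2$. Both $|\xi|$ and $|2A\xi|$ are at most $|a|+|Ra|$, so

$$\xi\cdot A\xi\ge\frac{|\xi|^2}{2\tau},\qquad |A\xi|^2\le\frac\tau2\,\xi\cdot A\xi.\tag{3.5}$$

Now let $R$ depend on the running sum. Each kernel still preserves $\pi$, but the diffusion associated with a smooth field $A$ has drift $\operatorname{div}A$. Write $z=(z_1,y)$, and add to $A$ a large multiple of $\nu\nu^\top$, where $\nu=(1,\kappa y)$. The flow lines of $\nu$ form a horn that widens along the $z_1$-axis. Each of the $D-1$ transverse coordinates then contributes the same positive drift to $z_1$. Section B shows that this example attains the worst-case order of the error.

## 4 The Limit Laws and the Worst-case Error

We impose the following conditions on the algorithm (2.1).

**A1:** Every $P_{n,s}$ preserves $\pi$, and $\|P_{n,s}g\|\le\rho\|g\|$ for all $g\in L^2_0(\pi)$, with a fixed $\rho<1$.

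**A2:** All moments of $\varphi$ under $\pi$ are finite, and $\limsup_{|\xi|\to\infty}|\pi(e^{i\xi\cdot\varphi})|<1$.

**A3:** The law of $(S_{n_0},X_{n_0})$ is absolutely continuous with respect to $ds\otimes\pi$.

**Remark 1.** *A1 concerns each kernel separately. Nothing relates the kernels at different values of $(n,s)$, and they need not be reversible. The second part of A2 is Cramér's condition. It holds whenever a sum of independent copies of $\varphi$ has a density.*

**Theorem 1.**

*(a) Under A1–A3, every sequence of integers $N\to\infty$ has a subsequence along which $Z^N\Rightarrow Z^A$ for some measurable $A:(0,\infty)\times\mathbb R^D\to\mathcal A_\rho$. The subsequence and $A$ can be chosen independently of the initial law.*

*(b) Conversely, for every such $A$ there is an algorithm satisfying A1–A3, with the same $D$ and $\rho$, for which $Z^N\Rightarrow Z^A$ along a subsequence.*

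The proof is given in Section A.

**Remark 2.** *Subsequences are unavoidable, because a rule may alternate between two kernels on longer and longer stretches of time. The kernels themselves need not converge along any subsequence, since they may oscillate in $n$ and $s$ on all scales. The effect of these oscillations is absorbed into $A$ with no loss in $\rho$.*

**Theorem 2.**

*(a) Under A1–A3, for every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}\mathbb P\left(\frac{|S_n|^2}{n}\ge2\tau D\log(26\tau)+4\tau\log\frac1\alpha\right)\le\alpha.\tag{4.6}$$

*Let $f$ be any function with all moments finite and $\operatorname{Var}_\pi f>0$, and let $\bar f_n$ be its ergodic average. Then (4.6) also holds with $n(\bar f_n-\pi(f))^2/\operatorname{Var}_\pi f$ in place of $|S_n|^2/n$ and $D+1$ in place of $D$.*

*(b) There are universal constants $c,\tau_0>0$ with the following property. For all $D\ge2$ and $\tau\ge\tau_0$, some algorithm with reversible kernels satisfies A1–A3 and*

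$$\limsup_{n\to\infty}\mathbb P\left(S_{n,1}\ge c\sqrt{n\,\tau D\log\tau}\right)\ge0.9,$$

*where $S_{n,1}$ is the first coordinate of $S_n$.*

The proof is given in Section B.

**Remark 3.** *For a single kernel satisfying A1, the largest possible asymptotic variance of $f$ is $\tau\operatorname{Var}_\pi f$. So in the range of part (b), adaptation multiplies the worst-case squared error by a factor of order $D\log\tau$. No factor growing with $n$ is lost.*

## 5 Adaptive Directional Metropolis-within-Gibbs

### 5.1 The algorithm

Let $\mathcal X=\mathbb R^d$, where $d$ now denotes the dimension of the target. The condition on the target is as follows.

**A4:** The density of $\pi$ is proportional to $e^{-V-W}$, where $V$ is $C^2$ with $m_-I\preceq\nabla^2V\preceq m_+I$ for some $0<m_-\le m_+<\infty$, and $W$ is bounded and continuous.

This covers all nondegenerate Gaussian targets. With a Gaussian prior it also covers the partial likelihood posterior in Bai's competing risks study, whose negative log-likelihood is convex with bounded Hessian. By a translation we take the mean of $\pi$ to be zero. Its covariance is denoted by $\Sigma$.

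For a unit vector $u$, let $K_{u,v}$ be the Metropolis kernel with proposal $x+\zeta u$, $\zeta\sim N(0,v)$. Fix a continuous function $v:[0,\infty)\to[v_-,v_+]\subset(0,\infty)$.

**Step 1.** Draw $X_0,\dots,X_{d+1}$ from any joint density, and set $n=d+1$.

**Step 2.** Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of the empirical covariance $\Sigma_n$ of $X_0,\dots,X_n$, and a measurable choice of orthonormal eigenvectors $u_1,\dots,u_d$.

**Step 3.** With $K_i=K_{u_i,v(\lambda_i)}$, move from $X_n$ to $X_{n+1}$ by $d^{-1}\sum_iK_i$ (random scan) or by $K_1\cdots K_d$ (systematic scan).

**Step 4.** Increase $n$ by one and return to Step 2.

**Remark 4.** *Bai (2009) uses the variance $0.01+\theta^{(n)}\lambda_i$, where $\theta^{(n)}$ is computed from a window of recent acceptance rates. Our version omits this factor, bounds the variance, and uses Step 1 in place of Bai's initial non-adaptive phase. The choice of directions is unchanged.*

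The algorithm has the form (2.1) with $\varphi(x)=(x,\,xx^\top-\Sigma)$. We keep these unnormalized coordinates, in which (2.2) remains valid.

Write $z=(z',z'')$, with $z''$ a symmetric matrix. For almost every $z$, the compression of $z''$ to each eigenspace of $\Sigma$ has simple spectrum. The eigenvectors of these compressions form a frame $\mathcal U(z)$, unique up to signs. Order it by decreasing eigenvalue of $\Sigma$, and then by decreasing eigenvalue of the compression. Let $P^{\mathcal U(z)}$ be the kernel of Step 3 built from this frame and the eigenvalues of $\Sigma$.

**Theorem 3.** *Under A4, both scans satisfy A1–A3 for some $\rho<1$, and $Z^N\Rightarrow Z^A$ along the full sequence, with $A(z)=\mathsf A(P^{\mathcal U(z)})$. If $\Sigma$ has simple spectrum, the limit is a Brownian motion. Otherwise, with probability one, the set of lines $\{\mathbb Ru_1,\dots,\mathbb Ru_d\}$ does not converge.*

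For independent samples, the instability of eigenvectors at a repeated eigenvalue goes back to Anderson (1963). Here the eigenvectors also drive the sampler, and this changes its error.

### 5.2 Rotation invariant eigenspaces

**A5:** $\Sigma$ has an eigenspace $E$ of dimension $\ell\ge2$, its other eigenvalues are simple, and $\pi$ is invariant under all orthogonal maps that fix $E^\perp$ pointwise.

Freeze the random-scan kernel at an eigenframe of $\Sigma$, and let $x_1,x_2$ be the coordinates along two frame vectors in $E$. Denote by $\sigma_{\rm d}^2$ and $\sigma_{\rm o}^2$ the asymptotic variances of $(x_1^2-x_2^2)/\sqrt2$ and $\sqrt2x_1x_2$. By A5 they do not depend on these choices.

Let $\mathcal H$ be the space of traceless symmetric matrices supported on $E$, with the Frobenius norm. For $n$ a multiple of $B$, the batch means estimator from $B$ consecutive batch averages $\bar f^{(j)}$ is

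$$\hat\sigma^2_{n,B}:=\frac{n}{B(B-1)}\sum_{j=1}^B(\bar f^{(j)}-\bar f_n)^2.$$

**Theorem 4.** *Assume A4 and A5, and use the random scan. Let $f(x)=x^\top Hx$ with $H\in\mathcal H$ of norm one, so that $\pi(f)=0$. Then $\sqrt n\,\bar f_n$ converges in law to $N(0,\sigma^2_{\rm d})$. For each $B\ge2$, the estimator $\hat\sigma^2_{n,B}$ converges in law to a variable $V_B$, and*

$$\lim_{B\to\infty}\mathbb EV_B=\bar\sigma^2:=\frac{2\sigma_{\rm d}^2+\ell\sigma_{\rm o}^2}{\ell+2}.\tag{5.7}$$

**Remark 5.** *The proof shows that $\bar\sigma^2$ is also the mean asymptotic variance of $f$ in a frozen, uniformly random frame of $E$. In contrast, the adaptive algorithm has, for every $H$, the variance of a frame that diagonalizes $H$.*

### 5.3 The Gaussian needle and a thin shell

**Theorem 5.** *In the setting of Theorem 4:*

*(a) For Bai's Gaussian needle in $\mathbb R^{10}$, with covariance eigenvalues $20,10^{-4},\dots,10^{-4}$ and $v(\lambda)=\min(0.01+\lambda,100)$, we have $\sigma_{\rm d}^2\ge1.3\,\bar\sigma^2$.*

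*(b) For the density proportional to $\exp(-L\,\big||x|^2-1\big|)$ on $\mathbb R^d$, with $d\ge2$ and $v$ fixed, $\sigma_{\rm d}^2/\bar\sigma^2\to(d+2)/2$ as $L\to\infty$. If $L$ and then $B$ are large enough, for every $c>0$ the interval $\bar f_n\pm c\,\hat\sigma_{n,B}/\sqrt n$ has asymptotic coverage at most $(3+c)d^{-1/3}$.*

Theorems 3–5 are proved in Section C.

## A Proof of Theorem 1

Norms and inner products are those of $L^2(ds\otimes\pi)$ unless indicated. For a function $u(s,x)$, write $\bar u(s)=\pi(u(s,\cdot))$ and $u^\perp=u-\bar u$. Let $Q_n$ act on $u(s,\cdot)$ as the adjoint of $P_{n,s}$, and let $Tu(s,x)=u(s-\varphi(x),x)$. The density of $(S_n,X_n)$ with respect to $ds\otimes\pi$ satisfies

$$u_{n+1}=TQ_nu_n.\tag{A.8}$$

The map $T$ is an isometry of every $L^p$. The map $Q_n$ contracts every $L^p$, fixes functions of $s$ alone, and preserves the average $\bar u$.

Let $u_n$ be any real $L^2$ solution of (A.8), and put $e_n=\|u_n\|^2$. By A1,

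$$e_n-e_{n+1}=\|u_n^\perp\|^2-\|Q_nu_n^\perp\|^2\ge(1-\rho^2)\|u_n^\perp\|^2.\tag{A.9}$$

Since $u_{n+1}=T\bar u_n+TQ_nu_n^\perp$, we have $\|(T\bar u_n)^\perp\|\le\|u_{n+1}^\perp\|+\|u_n^\perp\|$. With $\mathcal F$ the unitary Fourier transform,

$$\|(T\bar u_n)^\perp\|^2=\int\big(1-|\pi(e^{i\xi\cdot\varphi})|^2\big)|\mathcal F\bar u_n|^2d\xi.$$

By A2 and the nonsingularity of the covariance, the multiplier is at least $c\min(1,|\xi|^2)$. Therefore

$$\|u_n^\perp\|^2+\int\min(1,|\xi|^2)|\mathcal F\bar u_n|^2d\xi\le C(e_n-e_{n+2}).\tag{A.10}$$

**Lemma 1.** *If the initial density is bounded and compactly supported in $s$, then $\|u_n\|^2\le Cn^{-D/2}$, and $S_n/\sqrt n$ is tight.*

**Proof:** The transform $\mathcal F\bar u_n$ is bounded uniformly in $n$. Splitting frequencies at $\delta\le1$, (A.10) gives

$$e_n\le C\delta^D+C\delta^{-2}(e_n-e_{n+2}).$$

Take $\delta=ce_n^{1/D}$ with $c$ small, which is allowed because $e_n\le e_{n_0}$. Then $e_n-e_{n+2}\ge c'e_n^{1+2/D}$, and the first claim follows.

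For tightness, kill the process at the first $n>n_0$ with $|\varphi(X_n)|>Kn^{1/4}$. For large $K$, survival up to time $n-1$ implies $|S_{n-1}|\le Kn^2$. The density of $(S_{n-1},X_n)$ is at most $\|u_{n_0}\|_\infty$. So the probability of ever being killed is at most

$$C\sum_n(Kn^2)^D\,\pi(|\varphi|>Kn^{1/4}),$$

which tends to zero as $K\to\infty$ by A2.

Fix $K$. Let $\tilde u_n\le u_n$ be the density of the surviving process, and put $M_n(\theta)=\|e^{\theta\cdot s}\tilde u_n\|^2$. For $|\theta|\le n^{-1/2}$, the function $h=e^{2\theta\cdot\varphi}\mathbf 1(|\varphi|\le K(n+1)^{1/4})$ satisfies, uniformly in $\theta$,

$$\sup h\le1+o(1),\qquad\pi(h)\le1+C/n,\qquad\pi((h-1)^2)\le C/n.$$

Fix $s$ and write $\tilde u_n(s,\cdot)=b+g$, with $b$ constant and $\pi(g)=0$. For large $n$, with norms in $L^2(\pi)$,

$$\begin{aligned}\pi\big(h(b+Q_ng)^2\big)&\le(1+C/n)b^2+2\sqrt{C/n}\,|b|\,\|g\|+(1+o(1))\rho^2\|g\|^2\\&\le(1+C'/n)(b^2+\|g\|^2).\end{aligned}$$

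Integrating against $e^{2\theta\cdot s}ds$ gives $M_{n+1}(\theta)\le(1+C'/n)M_n(\theta)$. Hence, for large $N$, $n=\lfloor N/4\rfloor$ and $|\theta|\le N^{-1/2}$,

$$M_N(\theta)\le CM_n(\theta)\le CM_n(0)^{1/2}M_n(2\theta)^{1/2}.$$

Put $m(n)=n^{D/2}\sup_{|\theta|\le n^{-1/2}}M_n(\theta)$, which is finite by compact support. By the first claim, $m(N)\le Cm(\lfloor N/4\rfloor)^{1/2}$, so $m$ is bounded. Taking $\theta$ along the coordinate axes, we obtain $\|e^{|s|_\infty/\sqrt n}\tilde u_n\|^2\le Cn^{-D/2}$. By Cauchy–Schwarz, the surviving mass in $\{|s|>L\sqrt n\}$ tends to zero as $L\to\infty$, uniformly in $n$. □

Now put $\varepsilon=N^{-1/2}$ and $z=\varepsilon s$. The recursion (A.8) becomes

$$w_{k+1}(z,x)=(Q_kw_k)(z-\varepsilon\varphi(x),x),\tag{A.11}$$

and norms are from now on taken in $L^2(dz\otimes\pi)$. A *bounded family from time $t_0>0$* is a sequence, indexed by $N$, of real solutions $(w_k)_{k\ge\lfloor Nt_0\rfloor}$ whose initial values are bounded in both $L^2$ and $L^\infty$. Define

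$$p_k=\bar w_k,\qquad r_k=\varepsilon^{-1}w_k^\perp,\qquad a_k=\pi(\varphi\,r_k),\qquad j_k=\pi(\varphi\,Q_kr_k).$$

Setting $k=\lfloor Nt\rfloor$ gives step functions $p^N,r^N,a^N,j^N$ of time. The function $p^N$ is bounded in $L^\infty_tL^2_z$. By (A.9), the other three are bounded in $L^2$ jointly in all their variables.

**Lemma 2.** *Every bounded family has a subsequence along which $p^N(t)\rightharpoonup p(t)$ in $L^2$ for every $t\ge t_0$, and $a^N\rightharpoonup a$, $j^N\rightharpoonup j$ in $L^2(dt\,dz)$. Any such limit has $p\in C_tL^2_z$ and satisfies*

$$\nabla p=j-a,\qquad\partial_tp+\operatorname{div}\frac{a+j}2=0,\qquad|j|\le\rho|a|\quad\text{a.e.}\tag{A.12}$$

**Proof:** By (A.11),

$$\langle w_{k+1},G\rangle=\langle p_k+\varepsilon Q_kr_k,\;G(z+\varepsilon\varphi(x),x)\rangle.$$

Let $\psi\in C_c^\infty(\mathbb R^D)$, and let $g$ be centred with all moments finite. Take $G=\psi$ and then $G=\psi g$. Taylor's formula in $L^2$ gives

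$$N\langle p_{k+1}-p_k,\psi\rangle=\langle j_k,\nabla\psi\rangle+\tfrac12\langle p_k,\Delta\psi\rangle+O(\varepsilon(1+\|r_k\|)),\tag{A.13}$$

$$\langle r_{k+1}-Q_kr_k,\psi g\rangle=\langle p_k,\nabla\psi\cdot\pi(\varphi g)\rangle+O(\varepsilon(1+\|r_k\|)).\tag{A.14}$$

By (A.13), $|\langle p^N(t)-p^N(t'),\psi\rangle|\le C_\psi(|t-t'|+1/N)^{1/2}$ on bounded intervals. So along a subsequence $p^N(t)$ converges weakly for every $t$, with a weakly continuous limit. We may assume that $a^N$ and $j^N$ converge weakly as well.

Summing (A.10) and rescaling gives $\iint\min(N,|\xi|^2)|\mathcal Fp^N|^2d\xi\,dt\le C$. Thus, for large $N$, mollifying in $z$ on a small scale changes $p^N$ by a uniformly small amount in $L^2(dt\,dz)$. The mollified functions converge pointwise and boundedly. Hence $p^N\to p$ strongly in $L^2_{\rm loc}$.

Taking $g=\varphi_i$ in (A.14) gives $a-j=-\nabla p$. Then (A.13) gives $\partial_tp+\operatorname{div}J=0$, where $J=j-\frac12\nabla p=\frac12(a+j)$. In particular $p\in C_tL^2_z$.

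For the last assertion we compute the local loss of energy. Expanding $\langle\psi,w_{k+1}^2\rangle=\langle\psi(z+\varepsilon\varphi),(p_k+\varepsilon Q_kr_k)^2\rangle$ gives

$$N\langle\psi,w_{k+1}^2-w_k^2\rangle=\tfrac12\langle\Delta\psi,p_k^2\rangle+2\langle p_k\nabla\psi,j_k\rangle-\langle\psi,r_k^2-(Q_kr_k)^2\rangle+O\big(\sqrt\varepsilon\,(1+\|r_k\|^2)\big).$$

Here the Taylor remainders of the first two terms are $O(\varepsilon(1+\|r_k\|))$. The only other error is $\langle\psi(z+\varepsilon\varphi)-\psi(z),(Q_kr_k)^2\rangle$. The set $\{|\varphi|\le\varepsilon^{-1/2}\}$ contributes at most $C\sqrt\varepsilon\|r_k\|^2$ to it. On the complement we use $|Q_kr_k|\le C/\varepsilon$, which bounds the contribution by $C\varepsilon^{-2}\|\psi\|_1\pi(|\varphi|>\varepsilon^{-1/2})=O(\sqrt\varepsilon)$.

Let $\eta=\gamma(t)\psi(z)$, where $\psi\ge0$ and $0\le\gamma\in C_c^\infty(t_0,\infty)$. Multiply the expansion by $\gamma(k/N)/N$ and sum by parts. The strong convergence of $p^N$ yields

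$$\begin{aligned}\lim_N\iint\eta\,\pi\big((r^N)^2-(Qr^N)^2\big)&=\iint\big(p^2\partial_t\eta+2p\,J\cdot\nabla\eta\big)\\&=-2\iint\eta\,J\cdot\nabla p=\iint\eta\,(|a|^2-|j|^2).\end{aligned}$$

The second equality is the limit equation tested against $2\eta p$.

By A1 and Bessel's inequality, $\pi((r^N)^2-(Qr^N)^2)\ge(1-\rho^2)|a^N|^2$. Weak lower semicontinuity now gives

$$\iint\eta\,(|a|^2-|j|^2)\ge(1-\rho^2)\iint\eta\,|a|^2.$$

Since $\gamma$ and $\psi$ are arbitrary, $|j|\le\rho|a|$ a.e. □

**Lemma 3.** *Every sequence $N\to\infty$ has a subsequence, with a measurable $\mathcal A_\rho$-valued field $A$, such that the following holds along it and along its further subsequences. If solutions of (A.11) from a time $t_0>0$ have initial values bounded in $L^2$, and $p^N(t_0)\rightharpoonup q$, then $p^N(t)\rightharpoonup U_{t_0,t}q$ for all $t>t_0$.*

**Proof:** Enumerate the pairs $(t_i,q_i)$, where $t_i$ is a positive rational and $q_i$ belongs to a fixed countable subset of $C_c^\infty$ that is dense in $L^2$. Starting from $q_i(z)$ at time $t_i$ defines a bounded family. Choose a diagonal subsequence along which all these families converge as in Lemma 2. Denote the limits by $(p^i,a^i,j^i)$, and set $a^i=j^i=0$ before time $t_i$.

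A finite linear combination of these families is a bounded family from the latest of their starting times. So Lemma 2 shows that, outside one null set of points $(t,z)$,

$$\Big|\sum_ic_ij^i(t,z)\Big|\le\rho\,\Big|\sum_ic_ia^i(t,z)\Big|$$

for all finitely supported rational sequences $(c_i)$. By continuity the same holds for real coefficients.

Consequently $a^i(t,z)\mapsto j^i(t,z)$ defines a linear map $R(t,z)$ of norm at most $\rho$ on the span of the vectors $a^i(t,z)$. Extend it by zero on the orthogonal complement, and set $R=0$ on the null set. The Gram–Schmidt procedure shows that $R$ is measurable. Put $A=\frac12(I+R)(I-R)^{-1}$. By (A.12),

$$\nabla p^i=-(I-R)a^i,\qquad\tfrac12(a^i+j^i)=-A\nabla p^i.$$

Therefore $p^i(t)=U_{t_i,t}q_i$.

Now let $(p,a,j)$ be a subsequential limit of any bounded family from $t_0$. For $t_i>t_0$, apply (A.12) to the difference between this family and the $i$th one. It gives

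$$\frac{d}{dt}\|p-p^i\|^2=\|j-j^i\|^2-\|a-a^i\|^2\le0.$$

So $\|p(t)-U_{t_i,t}q_i\|\le\|p(t_i)-q_i\|$. By density, $p(t)=U_{s,t}p(s)$ for all rational $s>t_0$. Thus $p$ is an energy solution from $t_0$, and $p(t)=U_{t_0,t}q$.

Finally we remove the $L^\infty$ bound. Truncating the initial values at $\pm L$ changes them by at most $C/L$ in $L^1$, and the same bound passes to the weak limits. Both (A.11) and $U_{t_0,t}$ contract $L^1$. Letting $L\to\infty$ gives convergence against functions in $C_c$, and hence weak convergence in $L^2$. □

**Proof of Theorem 1(a):** Take the subsequence and the field $A$ of Lemma 3, which do not involve the initial law. By A3 and approximation in total variation, we may assume that Lemma 1 applies.

The functions $w_k=N^{D/2}u_k(\sqrt Nz,x)$ solve (A.11), and $p^N(t)$ is the density of $Z_t^N$. By Lemma 1, $w_{\lfloor Nt\rfloor}$ is bounded in $L^2$ for each $t>0$. From any further subsequence, extract one along which $p^N(1/l)$ converges weakly for every integer $l\ge1$. By Lemma 3, $p^N(t)\rightharpoonup p(t)$ for all $t>0$, and $p(t)=U_{s,t}p(s)$.

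The tightness of $S_n/\sqrt n$ shows that each $p(t)$ is a probability density, and that $p(s)\to\delta_0$ as $s\to0$. By F3, $p(t)=\Gamma(0,0;t,\cdot)$.

For times $t_1<\dots<t_m$ and $\psi_1,\dots,\psi_m\in C_c$, multiply the solution by $\psi_1(z)$ at time $t_1$, evolve it to $t_2$, multiply by $\psi_2$, and so on. Applying Lemma 3 on each interval gives

$$\mathbb E\prod_i\psi_i(Z^N_{t_i})\to\mathbb E\prod_i\psi_i(Z^A_{t_i}).\qquad\square$$

**Lemma 4.** *Assume A1–A3. Let $P^\infty_{t,z}$ be a measurable family of kernels satisfying A1. Suppose that along a sequence of $N$, for every $g\in L^2(\pi)$,*

$$\|P_{\lfloor Nt\rfloor,\sqrt Nz}\,g-P^\infty_{t,z}\,g\|_{L^2(\pi)}\to0$$

*locally in measure in $(t,z)$. Then $Z^N\Rightarrow Z^A$ along this sequence, with $A=\mathsf A(P^\infty_{t,z})$.*

**Proof:** This field is bounded. It is also elliptic: writing $\xi\cdot\varphi=(I-P^\infty)g$ with $g$ centred, we get $2\,\xi\cdot A\xi=\|g\|^2-\|P^\infty g\|^2\ge|\xi|^2/\tau$.

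In Lemma 2, pass to a further subsequence with $r^N\rightharpoonup r$. The hypothesis gives $Qr^N\rightharpoonup Q^\infty r$, where $Q^\infty$ is the adjoint of $P^\infty$. By (A.14), $(I-Q^\infty)r=-\varphi\cdot\nabla p$. Hence

$$a=\pi(\varphi r)=-(A+\tfrac12I)\nabla p,\qquad J=a+\tfrac12\nabla p=-A\nabla p.$$

So all the functions $p^i$ in Lemma 3 solve (2.3) with this $A$. They determine $\Gamma$, by density and continuity. Every subsequential limit in Theorem 1(a) is therefore $Z^A$. □

**Proof of Theorem 1(b):** Write $A=\frac12(I+R)(I-R)^{-1}$, and use the target and kernels of Section 3 with any initial law satisfying A3. Let $N_l=2^{l^2}$, so that the intervals $[N_l/l,\,lN_l]$ are disjoint. For $n$ in the $l$th interval, use the kernel (3.4) with the matrix

$$R_{n,s}=N_l\int_{n/N_l}^{(n+1)/N_l}R(t,s/\sqrt{N_l})\,dt.$$

For other $n$, use $R_{n,s}=0$. Then A1–A3 hold, and $R_{\lfloor N_lt\rfloor,\sqrt{N_l}z}\to R(t,z)$ in $L^1_{\rm loc}$. The map $R\mapsto P_Rg$ is continuous into $L^2(\pi)$ for bounded continuous $g$, and hence for all $g\in L^2(\pi)$. So Lemma 4 applies. If $A$ is symmetric, all the kernels used are reversible. □

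## B Proof of Theorem 2

From here on, $\varpi=3.14159\ldots$ denotes the circle constant.

**Proof of (a):** We first show that, for every $\mathcal A_\rho$-valued field $A$,

$$\mathbb E\exp\big(|Z_1^A|^2/(4\tau)\big)\le(26\tau)^{D/2}.\tag{B.15}$$

Let $p_t$ be the density of $Z^A_t$. We use Nash's inequality in the form

$$\|g\|_2^{2+4/D}\le\frac2{\varpi eD}\|\nabla g\|_2^2\,\|g\|_1^{4/D},$$

which follows from the Euclidean logarithmic Sobolev inequality and Jensen's inequality (Bakry et al., 2014). By (3.5), $\frac d{dt}\|p_t\|_2^2\le-\tau^{-1}\|\nabla p_t\|_2^2$. Integrating, we obtain

$$t^{D/2}\|p_t\|_2^2\le m_0:=(\tau/(\varpi e))^{D/2}.$$

If $\psi$ is bounded with $|\nabla\psi|\le|\theta|$, the second inequality in (3.5) gives

$$\frac d{dt}\int e^{2\psi}p^2=-2\int e^{2\psi}\big(\nabla p\cdot A\nabla p+2p\,\nabla\psi\cdot A\nabla p\big)\le\tau|\theta|^2\int e^{2\psi}p^2.$$

By truncation and F1, the integrated inequality extends to $\psi=\theta\cdot z$. Put $m(t,\theta)=t^{D/2}\int e^{2\theta\cdot z}p_t^2$. Integration from $t/8$ to $t$, followed by Cauchy–Schwarz, gives

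$$m(t,\theta)\le8^{D/2}\,e^{7\tau|\theta|^2t/8}\,m_0^{1/2}\,m(t/8,2\theta)^{1/2}.$$

By F1, $m(8^{-k},2^k\theta)$ is bounded in $k$. Iteration therefore yields $m(1,\theta)\le8^Dm_0\,e^{7\tau|\theta|^2/6}$. Averaging over $\theta\sim N(0,I/(3\tau))$ gives

$$\int e^{2|z|^2/(3\tau)}p_1^2\le\big(288\tau/(\varpi e)\big)^{D/2}.$$

Also $\int e^{-|z|^2/(6\tau)}dz=(6\varpi\tau)^{D/2}$. By Cauchy–Schwarz, the left side of (B.15) is at most $(1728\tau^2/e)^{D/4}\le(26\tau)^{D/2}$.

To prove (4.6), take a sequence realizing the upper limit. Apply Theorem 1(a), the portmanteau theorem, and Markov's inequality with (B.15).

For a general $f$, enlarge the state by a standard normal variable $\zeta$ that is redrawn independently at each step. Append $f-\pi(f)+\delta\zeta$ to $\varphi$, and start the new running sum from an independent normal variable. Conditions A1 and A3 persist.

Cramér's condition persists too. Let $\omega$ be the frequency dual to the new coordinate. When $|\omega|$ is small, the condition follows from the one for $\varphi$, since the characteristic function changes by $O(|\omega|)$. Otherwise it follows from the factor $e^{-\delta^2\omega^2/2}$.

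After normalization, the new coordinate is a linear functional of norm $(\operatorname{Var}_\pi f+\delta^2)^{1/2}$. Apply (4.6) in dimension $D+1$. The added noise contributes an asymptotically $N(0,\delta^2)$ term. Let $\delta\to0$, using the continuity of the threshold in $\alpha$. □

**Proof of (b):** Write $z=(z_1,y)$ with $y\in\mathbb R^m$, $m=D-1$. Put

$$\beta=\frac{\tau-1}{10},\qquad b=\frac{\log\beta}{12},\qquad\kappa=\sqrt{\frac b{\beta m}}.$$

Choose $\chi\in C_c^\infty(\mathbb R^m;\mathbb R^m)$ with $|\chi|\le2$ and $\chi(w)=w$ on a neighbourhood of the closed unit ball. Set

$$\nu(z)=(1,\chi(\kappa y)),\qquad A=\tfrac12I+\beta\,\nu\nu^\top.$$

The matrix $A$ is symmetric with spectrum in $[1/2,\tau/2]$, so it lies in $\mathcal A_\rho$. The process $Z^A$ is the Itô diffusion with generator

$$\mathcal L=\tfrac12\Delta+\beta\big[(\nu\cdot\nabla)^2+(\operatorname{div}\nu)\,\nu\cdot\nabla\big].$$

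On $\{\kappa|y|\le1\}$ we have $\operatorname{div}\nu=\kappa m$, and hence

$$\mathcal Lz_1=\beta\kappa m=\sqrt{\beta mb},\qquad\mathcal L|y|^2=m+\beta\kappa^2(4+2m)|y|^2\le m+6b|y|^2.$$

Let $\sigma$ be the exit time from this set. By Gronwall's lemma, $\mathbb E|y_{1\wedge\sigma}|^2\le me^{6b}/(6b)$. Therefore

$$\mathbb P(\sigma\le1)\le\frac{\kappa^2me^{6b}}{6b}=\frac1{6\sqrt\beta}.$$

On $\{\sigma>1\}$, the first coordinate of $Z^A_1$ equals $\sqrt{\beta mb}$ plus its martingale part, which has variance $1+2\beta$. For $\beta>1$, Chebyshev's inequality shows that this coordinate exceeds $\frac12\sqrt{\beta mb}$ with probability at least $1-1/(6\sqrt\beta)-12/b$.

For $\tau\ge\tau_0$ this probability exceeds $0.9$, and $\frac12\sqrt{\beta mb}\ge c\sqrt{\tau D\log\tau}$. The construction in the proof of Theorem 1(b) provides the required algorithm with reversible kernels. □

## C Proofs of Theorems 3–5

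**Proof of Theorem 3:** If $d+1$ points have a joint density, then so do their sum and their sum of outer products. For standard Gaussian points this follows from the existence of the Wishart density, and the general case follows by absolute continuity. This gives Cramér's condition. Conditioning on $X_{d+1}$ gives A3. The moment condition follows from A4.

For A1, the Dirichlet form of $K_{u,v}$ is

$$\mathcal E_{u,v}(g)=\tfrac12\iint\min\big(\pi(x),\pi(x+\zeta u)\big)\,q_v(\zeta)\,\big(g(x+\zeta u)-g(x)\big)^2d\zeta\,dx,$$

where $q_v$ is the $N(0,v)$ density. We claim that

$$\sum_i\mathcal E_{u_i,v_i}(g)\ge\gamma\operatorname{Var}_\pi g\tag{C.16}$$

with one $\gamma>0$ for all frames and all $v_i\in[v_-,v_+]$. Removing $W$ changes both sides by bounded factors, and $q_v\ge\sqrt{v_-/v_+}\,q_{v_-}$. So we may take $W=0$ and $v_i=v_-$.

We use two known results. First, in any orthonormal frame, the random-scan Gibbs sampler contracts relative entropy by the factor $1-m_-/(m_+d)$ (Ascolani et al., 2024). By linearization, its spectral gap is at least $m_-/(2m_+d)$. Second, one dimensional Gaussian random-walk Metropolis, for a potential with second derivative in $[m_-,m_+]$, has a gap bounded below in terms of $m_\pm$ and the proposal variance only (Andrieu et al., 2024). Applying the second result on each line, and then the first, proves (C.16).

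Each $K_i$ is a positive semidefinite contraction (Baxendale, 2005, Lemma 3.1, applied on each line). This proves A1 for the random scan.

For the systematic scan, apply the operators successively to $g_0\in L_0^2(\pi)$. Number them in the order of application, with Dirichlet forms $\mathcal E_i$ and results $g_i$. Put $\delta_i=\|g_{i-1}\|^2-\|g_i\|^2$. By positivity, $\delta_i\ge\mathcal E_i(g_{i-1})\ge\|g_i-g_{i-1}\|^2$. Hence

$$\mathcal E_i(g_0)^{1/2}\le\mathcal E_i(g_{i-1})^{1/2}+\|g_0-g_{i-1}\|\le\sum_{l\le i}\sqrt{\delta_l}.$$

Then (C.16) gives $\gamma\|g_0\|^2\le d^2(\|g_0\|^2-\|g_d\|^2)$, which is A1.

Next suppose that $n=\lfloor Nt\rfloor$ and $S_n/\sqrt N\to z$, where $\mathcal U(z)$ is defined. Then $\Sigma_n=\Sigma+\eta(z''+o(1))$ with $\eta=\sqrt N/n\to0$. Any limit of unit eigenvectors $u_i$ lies in an eigenspace of $\Sigma$, say with eigenvalue $\lambda$. Project the eigenvalue equation on that space and divide by $\eta$. This shows that the limit is an eigenvector of the compression of $z''$, with eigenvalue $\lim(\lambda_i-\lambda)/\eta$. So the ordered frame converges to $\mathcal U(z)$ up to signs.

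The map $(u,v)\mapsto K_{u,v}g$ is continuous into $L^2(\pi)$. This follows from dominated convergence for bounded continuous $g$, and from density in general. Lemma 4 now gives the stated limit. If $\Sigma$ has simple spectrum, $A$ is constant and the limit is a Brownian motion.

Suppose that $\Sigma$ has a repeated eigenvalue. By the extended continuous mapping theorem, the sets of lines at times $N$ and $2N$ converge jointly in law to those of $\mathcal U(Z_1^A)$ and $\mathcal U(Z^A_2)$. Prescribing these lines confines $z''$ to a proper subspace, and $(Z_1^A,Z_2^A)$ has a density. So the two limiting sets differ almost surely.

On the event that the lines of the algorithm converge, the distance between the sets at times $N$ and $2N$ is eventually at most any given $\delta>0$. By the portmanteau theorem, the probability of this event is at most the probability that the two limiting sets are within distance $\delta$. Let $\delta\to0$. □

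**Proof of Theorem 4:** Let $y$ be the orthogonal projection of $z''$ on $\mathcal H$, and let $Y$ be the corresponding component of $Z^A$. The matrix $A(z)$ is symmetric by reversibility, and by A5 it depends only on $y$. Denote its $\mathcal H$-block by $A_0(y)$.

A bounded solution of $\partial_th=\operatorname{div}_y(A_0\nabla_yh)$ also solves (2.3) when regarded as a function of $z$. Indeed, the additional components of the flux do not depend on the additional variables. By F2, $Y$ has the law of $Z^{A_0}$.

The frozen kernel is invariant under signed permutations of the frame vectors in $E$. By sign changes, the off-diagonal basis matrices are $A_0$-orthogonal to one another and to the diagonal matrices. Using permutations as well, we find that in the eigenbasis of $y$,

$$2A_0(y)H=\sigma_{\rm d}^2H_{\rm diag}+\sigma_{\rm o}^2H_{\rm off}.$$

The matrix $y$ is diagonal in its own eigenbasis, so $2A_0(y)y=\sigma_{\rm d}^2y$. The density $g_t$ of $N(0,t\sigma_{\rm d}^2I_{\mathcal H})$ has gradient parallel to $y$. Thus $A_0\nabla g_t=\frac12\sigma_{\rm d}^2\nabla g_t$, and $g_t$ solves the equation with coefficient $A_0$. By F3 it is the density of $Y_t$. This proves the normal limit.

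Put $F_t=\langle Y_t,H\rangle$. By Theorem 3, $\hat\sigma_{n,B}^2$ converges in law, jointly with $\sqrt n\bar f_n\to F_1$, to

$$V_B=\frac B{B-1}\Big(\sum_{j=1}^B(F_{j/B}-F_{(j-1)/B})^2-\frac{F_1^2}B\Big).$$

The law of $Y$ is invariant under the orthogonal group of $E$, which acts irreducibly on $\mathcal H$. Hence $\mathbb E(F_t-F_s)^2=\mathbb E|Y_t-Y_s|^2/\dim\mathcal H$.

Let $G(h)=\mathbb E|Y_{1+h}-Y_1|^2$. Since $A_0$ is homogeneous of degree zero, $Y$ has Brownian scaling, and so

$$\mathbb E|Y_{(j+1)/B}-Y_{j/B}|^2=\frac jB\,G(1/j),\qquad j\ge1.$$

Moreover, $2\operatorname{tr}A_0=(\ell-1)\sigma_{\rm d}^2+\frac12\ell(\ell-1)\sigma_{\rm o}^2$ and $\dim\mathcal H=\frac12(\ell-1)(\ell+2)$. Their ratio is $\bar\sigma^2$. By Cesàro averaging, (5.7) will follow from $G(h)/h\to2\operatorname{tr}A_0$ as $h\to0$.

Let $T_h$ be the semigroup of $Y$. It is self-adjoint on $L^2(dy)$, with form $\int\nabla g\cdot A_0\nabla g'$ on $H^1$. For $\eta\in C_c^\infty$,

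$$\frac{\mathbb E(\eta(Y_{1+h})-\eta(Y_1))^2}h=\frac{\langle g_1,T_h\eta^2-\eta^2\rangle-2\langle g_1\eta,T_h\eta-\eta\rangle}h\to2\int g_1\,\nabla\eta\cdot A_0\nabla\eta.$$

Choose $\eta$ equal to a coordinate $y_i$ on the ball of radius $2L$, with gradient bounded independently of $L$. By F1, the mean square increment of $y_i-\eta$ is at most $Ch\,\mathbb P(|Y_1|>L)+o(h)$. Let $L\to\infty$ and sum over $i$. □

**Proof of Theorem 5:** Work in the coordinates of the frozen frame, and let $\mathcal E=d^{-1}\sum_i\mathcal E_i$ be the Dirichlet form of the frozen kernel. The asymptotic variance of a centred function $f$ is $2\|f\|_{-1}^2-\|f\|^2$, where

$$\|f\|_{-1}^2=\sup_g\big(2\langle f,g\rangle-\mathcal E(g)\big)\ge\|f\|^4/\mathcal E(f).\tag{C.17}$$

Let $r_i(x)$ be the probability that $K_i$ changes the sign of $x_i$. If $\pi$ is even and $g$ is odd in $x_i$, then

$$\mathcal E_i(g)\ge2\pi(r_ig^2).\tag{C.18}$$

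To see this, work on one line and put $J(x,y)=\min(\pi(x),\pi(y))q_v(x-y)$. The Dirichlet form on that line is

$$\iint_{x,y>0}J(x,y)(g(x)-g(y))^2+J(x,-y)(g(x)+g(y))^2.$$

Since $J(x,y)\ge J(x,-y)$ for $x,y>0$, this is at least $4\iint_{x,y>0}J(x,-y)g(x)^2$, which gives (C.18). For $f=x_1x_2$, symmetry allows us to restrict the supremum in (C.17) to functions odd in both $x_1$ and $x_2$. Hence

$$\|x_1x_2\|_{-1}^2\le\frac d2\,\pi\Big(\frac{x_1^2x_2^2}{r_1+r_2}\Big)\le\frac d4\,\pi\Big(\frac{x_1^2x_2^2}{r_1}\Big).\tag{C.19}$$

(a) Rescale the thin coordinates to unit variance. The proposal variance becomes $101$. Let $q=q_{101}(0)$, and let $\phi$ be the standard normal density. The functions $f_{\rm d}=(x_1^2-x_2^2)/2$ and $f_{\rm o}=x_1x_2$ both have norm one. We have

$$d\,\mathcal E(f_{\rm d})\le\frac q4\iint\min(\phi(x),\phi(y))(x^2-y^2)^2dx\,dy=\frac{128\,q}{15\sqrt{2\varpi}}.$$

So $\|f_{\rm d}\|^2_{-1}\ge0.293\,d/q$ by (C.17).

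A proposal of smaller absolute value is always accepted, so $r_1(x)\ge q|x_1|e^{-2x_1^2/101}$. By (C.19),

$$\|f_{\rm o}\|_{-1}^2\le\frac d{4q}\cdot\frac{\sqrt{2/\varpi}}{1-4/101}\le0.208\,d/q.$$

Therefore $\sigma_{\rm d}^2/\sigma_{\rm o}^2\ge\|f_{\rm d}\|_{-1}^2/\|f_{\rm o}\|_{-1}^2\ge1.4$. With $\ell=9$, this gives $\sigma_{\rm d}^2/\bar\sigma^2\ge11/(2+9/1.4)>1.3$.

(b) Condition A4 holds with $V=L|x|^2$, and A5 holds with $\ell=d$. Constants below may depend on $d$ and $v_\pm$, but not on $L$.

Let $w=|x|^2-1$. As $L\to\infty$, the target converges with all its moments to the uniform law on the unit sphere, and $\pi(w^2)=O(L^{-2})$. A move of one coordinate changes $x_1^2-x_2^2$ by no more than it changes $w$, in absolute value. So $\mathcal E(x_1^2-x_2^2)\le\mathcal E(w)\le CL^{-2}$, and (C.17) gives $\sigma_{\rm d}^2\ge c_1L^2$ for large $L$.

A proposal $y_1$ of the opposite sign to $x_1$, with $x_1^2\le y_1^2\le x_1^2+1/L$, is accepted with probability at least $1/e$. For $L\ge1$, such proposals fill an interval of length at least $1/(L(2|x_1|+1))$. Hence $r_1\ge c_2L^{-1}e^{-Cx_1^2}$, and (C.19) gives $\sigma_{\rm o}^2\le CL$ for large $L$. Thus $\sigma_{\rm o}^2/\sigma_{\rm d}^2\to0$, and $\sigma_{\rm d}^2/\bar\sigma^2\to(d+2)/2$.

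Choose $L$ and then $B$ so large that $\mathbb EV_B\le3\sigma_{\rm d}^2/d$. For every $\delta>0$, the upper limit of the coverage probability is at most

$$\mathbb P(V_B\ge\delta\sigma_{\rm d}^2)+\mathbb P(|F_1|\le c\sqrt\delta\,\sigma_{\rm d})\le\frac3{d\delta}+c\sqrt\delta.$$

Take $\delta=d^{-2/3}$. □
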